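# The Exact Iteration Complexity of Homogeneous Algorithms for Monotone Complementarity Problems over Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yoshise [14] analyzed short-step, semi-long-step and long-step homogeneous algorithms for monotone complementarity problems over a symmetric cone, under a scaled Lipschitz assumption with parameter $\theta\ge0$. We determine their worst-case complexity on every symmetric cone of rank $r\ge2$. Let $m$ be the number of half-lines among the irreducible factors of the cone, let $\bar\theta=1+\sqrt m\,\theta$, and let $\epsilon\le1/9$. Constants depend only on the width of the neighborhood. (a) The assumption admits non-affine functions if and only if $m\ge1$ and $\theta>0$. It then admits Lipschitz continuous ones, which answers a question of [14]. (b) For every direction in the commutative class, the worst case is $\Theta(\sqrt r\,\bar\theta\log\epsilon^{-1})$ iterations for the short-step algorithm and $\Theta(r\bar\theta\log\epsilon^{-1})$ for the other two. (c) One explicit function gives these lower bounds under every step-size rule. With freely chosen centering parameters it still requires $\Omega(\sqrt{r\bar\theta}\log\epsilon^{-1})$ iterations. (d) With arbitrary directions, the least number of search curves needed to trace the path inside the short-step or semi-long-step neighborhood is $\Theta(\sqrt{r\bar\theta}\log\epsilon^{-1})$ in the worst case. Under a weaker, scaling-free assumption, (b)–(d) hold with $r$ in place of $m$.

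**Key words.** Complementarity problem, symmetric cone, homogeneous algorithm, scaled Lipschitz condition, lower bound.

**AMS subject classifications.** 90C33, 90C51, 90C60, 17C20

**Short title for running head.** Exact Complexity of Homogeneous Algorithms.

## 1 Introduction

In [13, 14], Yoshise carried the homogeneous model and algorithm of Andersen and Ye [3] from the nonnegative orthant to symmetric cones. For a cone of rank $r$ and a function with scaled Lipschitz parameter $\theta$, the iteration bounds of [14] are $(1+\sqrt r\,\theta)\log\epsilon^{-1}$ times

- $O(\sqrt r)$ for the short-step algorithm,
- $O(r)$ for the semi-long-step algorithm and the long-step Nesterov–Todd (NT) method,
- $O(r^{1.5})$ for the long-step $xy$ and $yx$ methods.

The factor $\sqrt r$ in front of $\theta$ enters through a single Cauchy–Schwarz inequality, used when the function is homogenized. We show that the algorithms really pay this price on the orthant, and we find what they pay on every other symmetric cone.

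Let $(V,\circ)$ be a Euclidean Jordan algebra of rank $r\ge2$ with identity $e$, cone of squares $K$ and inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. The norms $\|x\|_F$ and $\|x\|_2$ are the Euclidean norm and the maximum norm of the eigenvalues of $x$. We write $x\succeq y$ for $x-y\in K$, and set
$$L(x)y=x\circ y,\qquad Q_{x,y}=L(x)L(y)+L(y)L(x)-L(x\circ y),\qquad Q_x=Q_{x,x}.$$
The algebra is a direct sum of simple ideals. We denote by $m$ the number of those of rank one, that is, the number of half-line factors of $K$. The following facts are standard (cf. [5, 11]).

**(J1)** A Jordan frame $\{c_i\}$ gives an orthogonal decomposition $V=\bigoplus_{i\le j}V_{ij}$ with $V_{ii}=\Re c_i$. If $x=\sum x_ic_i$, then $L(x)$ and $Q_x$ act on $V_{ij}$ as the scalars $(x_i+x_j)/2$ and $x_ix_j$. In particular, $\|x\circ y\|_F\le\|x\|_2\|y\|_F$. Two elements operator commute if and only if they share a frame.

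**(J2)** $Q_pK\subseteq K$ and $Q_{Q_px,Q_py}=Q_pQ_{x,y}Q_p$. For invertible $p,x$, we have $(Q_px)^{-1}=Q_p^{-1}x^{-1}$.

**(J3)** For $x,y,p\in\operatorname{int}K$, the elements $Q_{x^{1/2}}y$ and $Q_{y^{1/2}}x$ have the same eigenvalues. These are unchanged by the scaling $(x,y)\mapsto(Q_px,Q_p^{-1}y)$.

For $w\in\operatorname{int}K$, put $\|d\|_w:=\|Q_{w^{1/2}}d\|_F$. By (J2), $\|Q_p^{-1}d\|_{Q_pw}=\|d\|_w$.

Throughout, $\psi:K\to V$ is differentiable and monotone, and the problem is
$$\text{(SCP)}\qquad\text{Find }(x,y)\in K\times K\ \text{ s.t. }\ y=\psi(x),\ \ x\circ y=0.$$
Its homogeneous model lives in $V_H=V\times\Re$, which has rank $n:=r+1$, cone $K_H=K\times\Re_+$ and identity $e_H=(e,1)$. For $x_H=(x,\tau)$ and $y_H=(y,\kappa)$, define
$$\psi_H(x_H)=\bigl(\tau\psi(x/\tau),\,-\langle\psi(x/\tau),x\rangle\bigr),\qquad\mu=\langle x_H,y_H\rangle/n,\qquad s^0=e_H-\psi_H(e_H).$$
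We also write
$$R(z,w)=\psi(w)-\psi(z)-D\psi(z)(w-z),\qquad E(z,w)=\langle w-z,D\psi(z)(w-z)\rangle,$$
and let $R_H,E_H$ be the same expressions for $\psi_H$.

We recall the algorithms of [14]. They start from $(e_H,e_H)$ and stop when $\mu\le\epsilon$. Let $\mathcal P(x_H,y_H)$ be the set of $p\in\operatorname{int}K_H$ for which $Q_px_H$ and $Q_p^{-1}y_H$ operator commute. This *commutative class* contains the NT, $xy$ and $yx$ scalings. Given such a $p$, a centering parameter $\gamma\in[0,1]$ and $\eta:=1-\gamma$, an iteration solves
$$\begin{aligned}Q_p\Delta x_H\circ Q_p^{-1}y_H+Q_px_H\circ Q_p^{-1}\Delta y_H&=\gamma\mu e_H-Q_px_H\circ Q_p^{-1}y_H,\\ \Delta y_H-D\psi_H(x_H)\Delta x_H&=-\eta\,(y_H-\psi_H(x_H)).\end{aligned}\tag{1}$$
It then moves along the following curve, which goes back to Monteiro and Adler [6]:
$$x_H(\alpha)=x_H+\alpha\Delta x_H,\qquad y_H(\alpha)=y_H+\alpha\Delta y_H+R_H(x_H,x_H(\alpha)).\tag{2}$$
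Fix $\beta\in(0,1)$. Let $d_F=\|\cdot\|_F$, $d_2=\|\cdot\|_2$ and $d_{-\infty}=-\lambda_{\min}(\cdot)$, and define
$$\mathcal N_*(\beta)=\{(x_H,y_H)\in\operatorname{int}K_H\times\operatorname{int}K_H:\ d_*(Q_{x_H^{1/2}}y_H-\mu e_H)\le\beta\mu\}.$$
The *short-step* algorithm uses $\mathcal N_F(\beta)$ and $\eta=1/\sqrt n$. The *semi-long-step* and *long-step* algorithms use $\eta=1/2$, with $\mathcal N_2(\beta)$ and $\mathcal N_{-\infty}(\beta)$ respectively. Each takes the largest $\alpha\in(0,1]$ that its neighborhood allows.

**Proposition 1.1** (Lemmas 2.2, 3.3–3.5 and Theorem 1.1 (v) of [14]; see also [13]).

(i) *$\psi_H$ is monotone on $\operatorname{int}K_H$, and $\langle x_H,\psi_H(x_H)\rangle=0$.*

(ii) *The system (1) has a unique solution, and $\langle\Delta x_H,\Delta y_H\rangle=\langle\Delta x_H,D\psi_H(x_H)\Delta x_H\rangle\ge0$.*

(iii) *Along (2), both $\mu$ and the residual $y_H-\psi_H(x_H)$ are multiplied by $1-\alpha\eta$.*

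(iv) *For each $t\in(0,1]$ there are $x_H,y_H\in\operatorname{int}K_H$ with $x_H\circ y_H=te_H$ and $y_H-\psi_H(x_H)=ts^0$.*

Thus the iterates, and the path in (iv), lie in
$$\mathcal S=\{(x_H,y_H)\in\operatorname{int}K_H\times\operatorname{int}K_H:\ y_H-\psi_H(x_H)=\mu s^0\}.$$

The smoothness hypothesis of [14] extends the scaled Lipschitz conditions of [15, 10, 3]. In our notation it reads as follows.

**Assumption 1.2** (Assumption 1.2 of [14]). *For all $z,w,p\in\operatorname{int}K$,*
$$\|Q_pw\circ Q_p^{-1}R(z,w)\|_F\le\theta E(z,w).$$

In [14], $p$ ranges over $\mathcal P(x,y)$ with the pair $(x,y)$ unrestricted. This covers every $p$, since already at the starting point $\mathcal P(e,e)=\operatorname{int}K$. Keeping only $p=w^{-1/2}$ gives a weaker condition, which we treat in parallel.

**Assumption 1.3.** *For all $z,w\in\operatorname{int}K$, $\ \|R(z,w)\|_w\le\theta E(z,w)$.*

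Define
$$\bar\theta:=1+\sqrt\nu\,\theta,\qquad\nu:=\begin{cases}m&\text{under Assumption 1.2},\\ r&\text{under Assumption 1.3}.\end{cases}$$
We always take $0<\epsilon\le1/9$. The constants in $O$, $\Omega$ and $\Theta$ depend only on $\beta$. Our results are the following.

**(a)** For $\theta>0$, a non-affine function satisfying Assumption 1.2 exists if and only if $m\ge1$, and it can then be chosen Lipschitz continuous. Whether there is such a Lipschitz function was asked in Section 1 of [14].

**(b)** For every rule selecting $p$ in the commutative class, the worst-case number of iterations is $\Theta(\sqrt r\,\bar\theta\log\epsilon^{-1})$ for the short-step algorithm and $\Theta(r\bar\theta\log\epsilon^{-1})$ for the other two.

**(c)** The lower bounds in (b) hold for all step sizes in $(0,1]$ that keep the iterates interior. If $\gamma$ is also free at each iteration, $\Omega(\sqrt{r\bar\theta}\log\epsilon^{-1})$ iterations are still necessary.

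**(d)** Suppose that the directions are arbitrary, but each whole search curve must stay in $\mathcal S\cap\mathcal N_F(\beta)$, or in $\mathcal S\cap\mathcal N_2(\beta)$. Then the least number of curves is $\Theta(\sqrt{r\bar\theta}\log\epsilon^{-1})$ in the worst case.

For example, take $K=\Re^r_+$ and $\theta=1$. The short-step and long-step algorithms need on the order of $r$ and $r^{3/2}$ iterations per digit. The changes allowed in (c) and (d) cannot bring this below $r^{3/4}$.

The closest earlier lower bounds concern linear programming. Todd and Ye [12] proved an $\Omega(r^{1/3})$ bound for long-step methods. Bounds close to $\sqrt r$ were obtained from redundant Klee–Minty cubes in [4, 9]. Counting the segments needed to traverse a neighborhood, as in (d), is the approach of [1, 2]. These works do not involve a nonlinearity parameter, and we know of no published lower bound in terms of $\theta$ for the algorithms above.

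The upper bounds of [14] follow Monteiro and Zhang [8] and Schmieta and Alizadeh [11], and contain the square root of a condition number of the scaling. To match our lower bounds, we remove that factor.

Section 2 describes the functions satisfying Assumption 1.2. Section 3 constructs the worst-case function, and Section 4 analyzes Newton steps on it. Section 5 bounds the step sizes from below for general $\psi$. Section 6 treats arbitrary directions. Section 7 collects the complexity bounds, and Section 8 concludes.

## 2 Properties of scaled Lipschitz functions

We begin with a formula for the scaled product.

**Lemma 2.1.** *Let $x,y\in V$ and $p\in\operatorname{int}K$. Then $Q_px\circ Q_p^{-1}y=Q_pQ_{x,p^{-2}}\,y$. If $x$ and $y$ operator commute, this equals $Q_p\bigl(p^{-2}\circ(x\circ y)\bigr)$.*

*Proof.* Since $Q_pp^{-2}=e$, (J2) gives $L(Q_px)=Q_{Q_px,e}=Q_pQ_{x,p^{-2}}Q_p$. For the second claim, write $Q_{x,t}y=t\circ(x\circ y)+(L(x)L(y)-L(y)L(x))t$. □

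**Theorem 2.2.** *Suppose that $\psi$ satisfies Assumption 1.2. Then the component of $\psi$ in each simple ideal of rank at least two is affine. In particular, $\psi$ is affine if $m=0$.*

*Proof.* Fix $z,w\in\operatorname{int}K$, and put $R=R(z,w)$ and $S=Q_{w^{1/2}}R$. Take any $t=\sum t_ic_i\in\operatorname{int}K$, and choose $p$ with $p^{-2}=Q_{w^{1/2}}t$. By (J2),
$$Q_{w,p^{-2}}R=Q_{w^{1/2}}(t\circ S),\qquad Q_p^2=Q_{w^{-1/2}}Q_t^{-1}Q_{w^{-1/2}}.$$
Lemma 2.1 and (J1) therefore give
$$\|Q_pw\circ Q_p^{-1}R\|_F^2=\langle t\circ S,Q_t^{-1}(t\circ S)\rangle=\sum_{i\le j}\frac{(t_i+t_j)^2}{4t_it_j}\|S_{ij}\|_F^2 .$$
This is bounded independently of $t$, so $S_{ij}=0$ for $i<j$ in every frame. Hence $S$ operator commutes with every element of $V$.

Let $V_1$ be a simple ideal of rank at least two, and denote components in $V_1$ by the subscript 1. The center of $V_1$ is $\Re e_1$, so
$$R(z,w)_1\in\Re\,w_1^{-1}\qquad\text{for all }z,w\in\operatorname{int}K.\tag{3}$$
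Write $\phi(w):=R(e,w)_1=f(w)w_1^{-1}$. The scalar function $f$ is differentiable, and $f(e)=0$. It suffices to prove that $f\equiv0$.

Since $\phi-\psi_1$ is affine, (3) implies $\phi(z)+D\phi(z)h\in\Re\,(z_1+h_1)^{-1}$ for all small $h$. Put $a=Q_{z_1^{-1/2}}h_1$ and apply $Q_{z_1^{1/2}}$. We obtain
$$\bigl(f(z)+Df(z)h\bigr)e_1-f(z)a\in\Re\,(e_1+a)^{-1}.$$
Multiplying by $e_1+a$ yields $(Df(z)h)\,a-f(z)a^2\in\Re e_1$. If $a$ has two distinct eigenvalues $\lambda,\lambda'$, it follows that $Df(z)h=f(z)(\lambda+\lambda')$.

Such $h$ are dense near the origin, because $V_1$ has rank at least two. By continuity and homogeneity,
$$|Df(z)h|\le2|f(z)|\,\|Q_{z_1^{-1/2}}h_1\|_2\qquad\text{for all }h\in V.$$
Gronwall's inequality along segments from $e$ now gives $f\equiv0$. □

This sharpens Theorem 5.1 of [14], in the local norm that we shall need.

**Lemma 2.3.** *Under Assumption 1.2 or 1.3, for all $x_H,x_H'\in\operatorname{int}K_H$,*
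$$\|R_H(x_H,x_H')\|_{x'_H}\le2\bar\theta\,E_H(x_H,x_H').$$

*Proof.* Let $z=x/\tau$, $w=x'/\tau'$, $R=R(z,w)$ and $E=E(z,w)$. Direct differentiation, carried out in the proof of Theorem 5.1 of [14], gives
$$R_H=\tau'\,(R,\ -\langle w,R\rangle-E),\qquad E_H=\tau'^2E.$$
With $S=Q_{w^{1/2}}R$, we get $\|R_H\|_{x'_H}\le\tau'^2(\|S\|_F+|\operatorname{tr}S|+E)$.

Either assumption gives $\|S\|_F\le\theta E$. Moreover, $S$ has at most $\nu$ nonzero eigenvalues; for $\nu=m$ this follows from Theorem 2.2. Hence both $\|S\|_F$ and $|\operatorname{tr}S|$ are at most $\sqrt\nu\,\theta E$. □

## 3 A worst-case function

The function has two blocks. On the first it is the identity, the usual example of a problem without strict complementarity (cf. [7]). This block keeps moving as $\mu$ decreases. The second block receives a convex quadratic function of the first, and is made so stiff that monotonicity survives. The resulting linearization errors all have the same sign, and the homogeneous model subtracts their sum from the single variable $\kappa$.

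Fix, once and for all, a compactly supported $C^\infty$ function $\varphi(s,t)$ on $\Re^2$ that equals $s^2-1$ on a neighborhood of $[0,2]\times[0,1]$ and vanishes for $t\ge4$. Put $G(s,q)=\varphi(s,\|q\|_F^2)$ on $\Re\times V$. There is an absolute constant $C\ge1$, independent of $V$, bounding $|G|$, the norm of $\nabla G$ and the operator norm of $\nabla^2G$.

Let $u$ be an idempotent of rank $k$ with $1\le k\le r/2$. Put $v=e-u$, $\ell=r-k$ and $P=Q_u$. Thus $P$ is the orthogonal projection onto a subalgebra of rank $k$ with identity $u$, and $Pv=0$. Define
$$\sigma(z)=\frac{\langle v,z\rangle}{\ell},\qquad q(z)=\frac{P(z-e)}{\sqrt k},\qquad M=n(1+\theta)^2,\qquad\rho=\frac{\theta\ell}{16C\sqrt k},$$
$$\psi^*(z):=z+MP(z-e)+\rho\,G(\sigma(z),q(z))\,u.\tag{4}$$

**Theorem 3.1.** *The function $\psi^*$ is $C^\infty$ and Lipschitz continuous on $V$, and it is non-affine if $\theta>0$. Moreover:*

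(i) *$\psi^*(e)=e$, and $\langle h,D\psi^*(z)h\rangle\ge\frac12\|h\|_F^2$ for all $z,h\in V$.*

(ii) *$\psi^*$ satisfies Assumption 1.3.*

(iii) *If $u$ is a sum of identities of rank-one ideals, $\psi^*$ satisfies Assumption 1.2.*

*Proof.* The opening claims and $\psi^*(e)=e$ follow from the choice of $\varphi$. For $h\in V$, put
$$|||h|||^2=\|h\|_F^2+M\|Ph\|_F^2,\qquad\Delta=\bigl(\sigma(h)^2+\|Ph\|_F^2/k\bigr)^{1/2}.$$
Since $\sigma(h)^2\le\|h\|_F^2/\ell$ and $M\ge\ell/k$, we have $\Delta\le|||h|||/\sqrt\ell$. Also $|\langle u,h\rangle|=|\langle u,Ph\rangle|\le\sqrt{k/M}\,|||h|||$. Therefore
$$\langle h,D\psi^*(z)h\rangle\ge|||h|||^2-\rho C\Delta|\langle u,h\rangle|\ge\Bigl(1-\frac{\theta\sqrt\ell}{16\sqrt M}\Bigr)|||h|||^2\ge\frac12|||h|||^2.\tag{5}$$
This proves (i).

Now let $w=z+h$. Then $R(z,w)=\rho R_Gu$, where $R_G$ is the first-order Taylor remainder of $G$ between two points at distance $\Delta$. We claim that
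$$(1+\|q(w)\|_F)\,|R_G|\le8C\Delta^2.\tag{6}$$
There are three cases.

- If $\|q(w)\|_F\le3$, use $|R_G|\le C\Delta^2/2$.
- If $\|q(w)\|_F>3$ and $\|q(z)\|_F>2$, then $R_G=0$.
- If $\|q(w)\|_F>3$ and $\|q(z)\|_F\le2$, then $\Delta\ge1$. Hence $1+\|q(w)\|_F\le3+\Delta\le4\Delta$, while $|R_G|\le2C\Delta$.

We have $\|u\|_w^2=\langle u,Q_wu\rangle=2\|u\circ w\|_F^2-\langle u^2,w^2\rangle$. This expression is symmetric in $u$ and $w$, so
$$\|u\|_w=\|Pw\|_F\le\sqrt k\,(1+\|q(w)\|_F).$$
By (6) and (5),
$$\|R(z,w)\|_w=\rho|R_G|\,\|Pw\|_F\le8C\rho\sqrt k\,\Delta^2\le\tfrac{\theta}{2}|||h|||^2\le\theta E(z,w),$$
which is (ii). In the situation of (iii), $Q_pw\circ Q_p^{-1}u=Pw$ for every $p$, so the same estimate applies. □

The next lemma shows that the cut-off in $G$ is inactive wherever the algorithms can go.

**Lemma 3.2.** *Let $\psi=\psi^*$ and $(x_H,y_H)\in\mathcal S$ with $\mu\le1$. Then:*

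(i) *$\tau=1$, $y=\psi^*(x)$ and $\kappa=n\mu-\langle x,y\rangle$.*

(ii) *$\langle u,x\rangle\ge k/2$ and $0<\sigma(x)\le\sqrt{3\mu}$.*

(iii) *$\psi^*(z)=z+MP(z-e)+\rho(\sigma(z)^2-1)u$ for all $z$ near $x$.*

*Proof.* (i): Since $\psi^*(e)=e$, we have $s^0=(0,n)$. Proposition 1.1 (i) gives $n\mu=\langle x_H,\mu s^0\rangle=n\mu\tau$. So $\tau=1$, and the rest is the definition of $\mathcal S$.

(ii), (iii): Let $g=\rho\,G(\sigma(x),q(x))$, so that $|g|\le\theta r/16$. Write $Px=\sum_{j=1}^k\zeta_jc_j$ in a frame of $PV$. By (4),
$$Py=\sum_j\bigl((1+M)\zeta_j-M+g\bigr)c_j,\qquad y-Py=x-Px.$$
Since $Py\in K$, we get $\zeta_j\ge(M-|g|)/(1+M)\ge1/2$. Thus $\langle u,x\rangle\ge k/2$. Next,
$$n\mu>\langle x,y\rangle=\|x-Px\|_F^2+\sum_j\zeta_j\bigl((1+M)\zeta_j-M+g\bigr),$$
and every term on the right is nonnegative. A term with $\zeta_j>2$ would exceed $M-|g|\ge n$. Hence all $\zeta_j\in[1/2,2]$, and $\|q(x)\|_F\le1$.

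Finally, $\ell\sigma(x)^2\le\|x-Px\|_F^2\le n\mu\le3\ell\mu$. Therefore $(\sigma(x),\|q(x)\|_F^2)\in[0,2]\times[0,1]$, which gives (iii). □

We now fix $u$ according to the assumption in force.

- Under Assumption 1.3, take any idempotent of rank $k=\lfloor r/2\rfloor$.
- Under Assumption 1.2 with $m\ge1$, take the sum of the identities of $k=\min\{m,\lfloor r/2\rfloor\}$ rank-one ideals.
- Under Assumption 1.2 with $m=0$, take $k=1$ and use (4) with $\theta$ replaced by $0$. This function is affine, and here $\bar\theta=1$.

In each case $\psi^*$ satisfies the assumption. Since $\ell\ge r/2$ and $k\ge\nu/3$,
$$A:=\frac{\ell+\rho k}{2}\ \ge\ \frac{r\bar\theta}{112\,C}.\tag{7}$$

## 4 Newton steps on the function $\psi^*$

A *Newton sequence* starts at $(e_H,e_H)$, stays in $\operatorname{int}K_H\times\operatorname{int}K_H$, and is generated by (1) and (2). At each step, $p\in\mathcal P(x_H,y_H)$, $\gamma\in[0,1]$ and $\alpha\in(0,1]$ may be chosen in any way, even with full knowledge of $\psi$. No neighborhood is imposed. By Proposition 1.1 (iii), such a sequence lies in $\mathcal S$ and has $\mu\le1$.

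In this section $\psi=\psi^*$, a prime denotes the next iterate, and $\xi:=\sigma(x)$.

**Lemma 4.1.** *Every step of a Newton sequence satisfies*
$$\xi'=\xi+\alpha\,\frac{\gamma\mu-\xi^2}{2\xi},\qquad\kappa'\le(1-\alpha)\kappa+\alpha\gamma\mu-A(\xi'-\xi)^2.$$

*Proof.* Let $W=\operatorname{span}\{u,v\}\times\Re$. This is a subalgebra of $V_H$ whose elements operator commute, and $\psi_H$ maps $W\cap\operatorname{int}K_H$ into $W$. Suppose inductively that $x_H,y_H\in W$.

Then $e_H\in\mathcal P(x_H,y_H)$. For $p=e_H$, the linear operator in (1) is invertible and preserves $W\times W$, and the right-hand side lies in $W\times W$. So the solution lies in $W\times W$.

Apply the map $d\mapsto Q_p(p^{-2}\circ d)$ to the first equation. By Lemma 2.1, the same pair solves (1) for every $p\in\mathcal P(x_H,y_H)$. By uniqueness, the direction does not depend on $p$, and $x_H',y_H'\in W$.

By Lemma 3.2 (i), $\Delta\tau=0$. The residual has zero component in $V$, so
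$$\Delta y=D\psi^*(x)\Delta x,\qquad\Delta x\circ y+x\circ\Delta y=\gamma\mu e-x\circ y.\tag{8}$$
In the basis $\{u,v\}$, both $x$ and $y$ have $v$-coefficient $\xi$, and both $\Delta x$ and $\Delta y$ have $v$-coefficient $\sigma(\Delta x)$. Hence $2\xi\sigma(\Delta x)=\gamma\mu-\xi^2$, which is the first claim.

Taking the trace in (8) and using $y'=y+\alpha\Delta y+R(x,x')$, we find
$$\langle x',y'\rangle=(1-\alpha)\langle x,y\rangle+\alpha\gamma\mu r+E(x,x')+\langle x',R(x,x')\rangle.$$
Theorem 3.1 (i) gives $E(x,x')\ge\ell(\xi'-\xi)^2/2$. Lemma 3.2, applied at both iterates, gives $R(x,x')=\rho(\xi'-\xi)^2u$ and $\langle x',u\rangle\ge k/2$. The second claim now follows from $\kappa'=n\mu'-\langle x',y'\rangle$ and $\mu'=(1-\alpha)\mu+\alpha\gamma\mu$. □

**Theorem 4.2.** *Suppose that a Newton sequence for $\psi^*$ reaches $\mu\le\epsilon$ in $N$ steps.*

(i) *$N\ge\frac12\sqrt A\,\log\epsilon^{-1}$.*

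(ii) *If $1-\gamma\ge\eta_0>0$ at every step, then $N\ge\frac18A\eta_0\log\epsilon^{-1}$.*

*Proof.* By Lemma 4.1, $\xi'^2\ge(1-\alpha)\xi^2+\alpha\gamma\mu$. Initially $\xi=\mu=1$, so $\xi^2\ge\mu$ throughout. With $\delta:=\alpha\eta$, it follows that
$$\xi-\xi'=\alpha\,\frac{\xi^2-\gamma\mu}{2\xi}\ge\frac{\delta\xi}{2}\ge\frac{\delta\sqrt\mu}{2}.$$
Let $f=1-\kappa/\mu$. Then $f<1$, and $f=0$ initially. Since $\mu'=(1-\delta)\mu>0$, Lemma 4.1 gives
$$(1-\delta)f'\ge(1-\alpha)f+A\delta^2/4.$$
In particular $f\ge0$ throughout. Put $l=\log(\mu/\mu')=-\log(1-\delta)$. The inequality $l\le\delta/\sqrt{1-\delta}$ yields
$$f'\ge(1-\alpha)f+Al^2/4.\tag{9}$$

Index the steps by $j$, and let $\Lambda=\sum_jl_j\ge\log\epsilon^{-1}\ge1$. By (9), $l_j\le2/\sqrt A$ for each $j$. This proves (i).

For (ii), note that $\alpha_j\le l_j/\eta_0$. Summing (9) and using the Cauchy–Schwarz inequality,
$$\frac{A\Lambda^2}{4N}\le\frac A4\sum_jl_j^2\le f_N+\sum_j\alpha_jf_j\le1+\frac{\Lambda}{\eta_0}\le\frac{2\Lambda}{\eta_0}.\qquad\square$$

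## 5 Step sizes

We return to a general $\psi$ satisfying Assumption 1.2 or 1.3. We work in $V_H$ and omit the subscript $H$ from points and directions.

Consider one of the three algorithms, at a point $(x,y)$ of its neighborhood $\mathcal N_*(\beta)$, with any $p\in\mathcal P(x,y)$. Set $T=1$ for the short-step algorithm and $T=n$ otherwise. In all cases $\gamma\ge1/4$.

In a common frame, write $\tilde x=Q_px=\sum\tilde x_ic_i$ and $\tilde y=Q_p^{-1}y=\sum\tilde y_ic_i$. Define
$$w=\mu^{-1}Q_{\tilde y^{1/2}}\tilde x=\sum\lambda_ic_i,\qquad a=\mu^{-1}Q_{\tilde y^{1/2}}Q_p\Delta x,\qquad b=Q_{\tilde y^{-1/2}}Q_p^{-1}\Delta y.$$
Here $\lambda_i=\tilde x_i\tilde y_i/\mu\ge1-\beta$ and $\sum\lambda_i=n$. Decompose $a=\sum a_ic_i+\sum_{i<j}a_{ij}$, and likewise $b$. By (J1), the first equation of (1) becomes
$$a_i+\lambda_ib_i=\gamma-\lambda_i,\qquad a_{ij}=-g_{ij}b_{ij},\qquad g_{ij}:=\frac{\tilde y_j\lambda_i+\tilde y_i\lambda_j}{\tilde y_i+\tilde y_j}.\tag{10}$$
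Whatever the scaling, $g_{ij}$ lies between $\lambda_i$ and $\lambda_j$. We use no other information about $p$.

**Lemma 5.1.** *The quantities $\langle a,b\rangle$, $\sum_{i<j}g_{ij}\|b_{ij}\|_F^2$ and $\|b\|_F^2$ are $O(T)$. For the short-step algorithm, also $\|a\|_F=O(1)$.*

*Proof.* By (10),
$$\sum_i\frac{(\gamma-\lambda_i)^2}{\lambda_i}=\sum_i\Bigl(\frac{a_i^2}{\lambda_i}+\lambda_ib_i^2\Bigr)+2\sum_{i<j}g_{ij}\|b_{ij}\|_F^2+2\langle a,b\rangle,$$
and $\langle a,b\rangle\ge0$ by Proposition 1.1 (ii).

For the short-step algorithm, the left side is at most $(\beta^2+n\eta^2)/(1-\beta)\le2/(1-\beta)$. For $\gamma=1/2$, it equals $\frac14\sum\lambda_i^{-1}\le n/(4(1-\beta))$. It remains to use $\lambda_i,g_{ij}\ge1-\beta$ and, in the short-step case, $\lambda_i,g_{ij}\le2$. □

Put
$$\hat\mu=1-\alpha+\alpha\gamma,\qquad\hat\beta=\beta\hat\mu-\alpha\beta\gamma/2,\qquad w(\alpha)=Q_{(e+\alpha b)^{1/2}}(w+\alpha a).$$

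**Lemma 5.2.** *There is $\alpha_0>0$, depending only on $\beta$, such that for $0\le\alpha\le\alpha_0/T$ the points $w+\alpha a$ and $e+\alpha b$ are interior and $d_*(w(\alpha)-\hat\mu e)\le\hat\beta$.*

*Proof.* By Lemma 5.1, we may assume that $\alpha\le1/4$ and $\alpha\|b\|_F\le1/4$.

We first prove one-sided bounds. Let $\iota=1$; for the neighborhood $\mathcal N_2(\beta)$, allow also $\iota=-1$. Put $t=1-\iota\beta$ and $t'=\hat\mu-\iota\hat\beta\in(0,2)$. Then
$$t'-t=\alpha(\gamma-t-\iota\beta\gamma/2)=O(\alpha).$$
Using (10) and $(e+\alpha b)^{-1}=e-\alpha b+\alpha^2b^2\circ(e+\alpha b)^{-1}$, we obtain
$$\begin{aligned}w+\alpha a-t'(e+\alpha b)^{-1}={}&\sum_i(\lambda_i-t)(1-\alpha-\alpha b_i)c_i-\alpha\sum_{i<j}(g_{ij}-t)b_{ij}+\iota\,\frac{\alpha\beta\gamma}{2}\,e\\&+\alpha(t'-t)b-t'\alpha^2b^2\circ(e+\alpha b)^{-1}.\end{aligned}\tag{11}$$
The second line has norm $O(\alpha^2T)$.

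The numbers $\omega_i:=\iota(\lambda_i-t)$ are nonnegative. Number the frame so that they are nonincreasing. Then $0\le\iota(g_{ij}-t)\le\omega_i$ for $i<j$. Let $o_i=\sum_{j>i}\iota(g_{ij}-t)b_{ij}$, so that $c_i\circ o_i=o_i/2$. If $\omega_i>0$, then
$$0\preceq\Bigl(\sqrt{\omega_i/2}\;c_i-\alpha\sqrt{2/\omega_i}\;o_i\Bigr)^2=\frac{\omega_i}2c_i-\alpha o_i+\frac{2\alpha^2}{\omega_i}o_i^2 .$$
Since $o_i^2\preceq\|o_i\|_F^2\,e$, it follows that
$$\frac{\omega_i}{2}c_i-\alpha o_i\succeq-2\alpha^2\sum_{j>i}|g_{ij}-t|\,\|b_{ij}\|_F^2\;e.\tag{12}$$
If $\omega_i=0$, then $o_i=0$ and (12) is trivial.

We have $1-\alpha-\alpha b_i\ge1/2$ and $|g_{ij}-t|=O(g_{ij})$. Summing (12) and using Lemma 5.1 in (11), we find
$$\iota\bigl[w+\alpha a-t'(e+\alpha b)^{-1}\bigr]\succeq\bigl(\alpha\beta\gamma/2-O(\alpha^2T)\bigr)e\succeq0$$
for small $\alpha_0$. Applying $Q_{(e+\alpha b)^{1/2}}$ gives $\iota(w(\alpha)-t'e)\succeq0$.

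The case $\iota=1$ proves interiority for all three algorithms, and the claim for $d_{-\infty}$. The two signs together prove the claim for $d_2$.

For the short-step algorithm, $\|a\|_F$, $\|b\|_F$ and $\|w\|_2$ are $O(1)$. Write $(e+\alpha b)^{1/2}=e+h$, where $\|h-\alpha b/2\|_F=O(\alpha^2)$. From $Q_{e+h}=I+2L(h)+Q_h$ and (J1),
$$w(\alpha)=w+\alpha(a+b\circ w)+O(\alpha^2)$$
in the norm $\|\cdot\|_F$. By (10), $a+b\circ w=\gamma e-w+o$, where
$$o=\sum_{i<j}\Bigl(\frac{\lambda_i+\lambda_j}{2}-g_{ij}\Bigr)b_{ij}.$$
This element has norm $O(1)$ and is orthogonal to $w-e$. Therefore
$$\|w(\alpha)-\hat\mu e\|_F\le\sqrt{(1-\alpha)^2\beta^2+\alpha^2\|o\|_F^2}+O(\alpha^2)\le(1-\alpha)\beta+O(\alpha^2).$$
For small $\alpha_0$, this is at most $\hat\beta=(1-\alpha)\beta+\alpha\beta\gamma/2$. □

**Theorem 5.3.** *There is $\alpha_1>0$, depending only on $\beta$, such that $(x(\alpha),y(\alpha))\in\mathcal N_*(\beta)$ for all $0\le\alpha\le\alpha_1/(T\bar\theta)$.*

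*Proof.* Take $\alpha_1\le\alpha_0$. By (J3), $Q_{x(\alpha)^{1/2}}(y+\alpha\Delta y)$ has the eigenvalues of $\mu w(\alpha)$. By Lemma 2.3, Proposition 1.1 (ii) and Lemma 5.1,
$$\|R_H(x,x(\alpha))\|_{x(\alpha)}\le2\bar\theta\alpha^2\mu\langle a,b\rangle=O(\alpha^2T\bar\theta)\,\mu.$$
This is at most $\alpha\beta\gamma\mu/2$ for small $\alpha_1$. Each $d_*$ satisfies $d_*(z+z')\le d_*(z)+\|z'\|_F$. So (2) and Lemma 5.2 give
$$d_*\bigl(Q_{x(\alpha)^{1/2}}y(\alpha)-\hat\mu\mu e\bigr)\le(\hat\beta+\alpha\beta\gamma/2)\mu=\beta\hat\mu\mu.$$
In particular $y(\alpha)$ is interior. By Proposition 1.1 (iii), $\hat\mu\mu$ is the new value of $\mu$. □

## 6 Arbitrary search directions

We now drop the Newton system. An *arc* is a curve $(x_H(\alpha),y_H(\alpha))$, $\alpha\in[0,1]$, in $\mathcal S$ along which $x_H$ and $\mu$ are affine in $\alpha$ and $\mu$ is nonincreasing. Arcs have the shape of the curves (2), but their direction is not prescribed. A *chain* is a succession of arcs leading from $(e_H,e_H)$ to a point with $\mu\le\epsilon$.

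**Theorem 6.1.** *For $\psi=\psi^*$, every chain contained in $\mathcal N_2(\beta)$ has at least $\frac1{136}(1-\beta)^{3/2}\sqrt A\,\log\epsilon^{-1}$ arcs.*

*Proof.* Lemma 3.2 applies at every point of the chain, and $y\succeq(1-\beta)\mu x^{-1}$ there. The Cauchy–Schwarz inequality in a frame of $x$ gives $\langle v,x\rangle\langle v,x^{-1}\rangle\ge\ell^2$. Since $\langle v,y\rangle=\langle v,x\rangle$, we obtain
$$(1-\beta)\mu\le\sigma(x)^2\le3\mu.\tag{13}$$

Consider one arc, with $h=x(1)-x(0)$ and $\sigma_i=\sigma(x(i))$ for $i=0,1$. Differentiate $\kappa=n\mu-\langle x,\psi^*(x)\rangle$ twice along it. Theorem 3.1 (i) and Lemma 3.2 give
$$\frac{d^2\kappa}{d\alpha^2}=-2\langle h,D\psi^*(x)h\rangle-2\rho\,\sigma(h)^2\langle u,x\rangle\le-2A(\sigma_0-\sigma_1)^2.$$
Since $\kappa$ is positive at both ends,
$$\frac A4(\sigma_0-\sigma_1)^2\le\kappa(1/2)\le2\mu(0)\le\frac{2\sigma_0^2}{1-\beta}.\tag{14}$$

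We also have $\sigma_0\le12\sigma_1/(1-\beta)$. To see this, we may assume $\sigma_0>2\sigma_1$. At the point with $1-\alpha=\sigma_1/(\sigma_0-\sigma_1)$, we have $\sigma(x)=2\sigma_1$ and $\mu\ge(1-\alpha)\mu(0)\ge\sigma_0\sigma_1/3$. The left inequality of (13) then gives the claim.

Combining this with (14),
$$\log\frac{\sigma_0}{\sigma_1}\le\frac{|\sigma_0-\sigma_1|}{\sigma_1}\le\frac{34}{(1-\beta)^{3/2}\sqrt A}.$$
Along the chain, $\sigma(x)$ passes from $1$ to a value at most $\sqrt{3\epsilon}\le\epsilon^{1/4}$. Summing over the arcs completes the proof. □

**Theorem 6.2.** *If $\psi$ satisfies Assumption 1.2 or 1.3, then $\mathcal N_F(\beta)$ contains a chain with $O(\sqrt{r\bar\theta}\,\log\epsilon^{-1})$ arcs.*

*Proof.* We again omit the subscript $H$ from points. Let $\delta=\sqrt{\beta/(100n\bar\theta)}$. Let $(x,y)$ and $(x',y')$ be points as in Proposition 1.1 (iv), with parameters $\mu$ and $(1-\delta)\mu$. It suffices to join them by one arc in $\mathcal N_F(\beta)$. Set
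$$x(\alpha)=(1-\alpha)x+\alpha x',\qquad\mu(\alpha)=(1-\alpha\delta)\mu,\qquad y(\alpha)=\psi_H(x(\alpha))+\mu(\alpha)s^0.$$
By Proposition 1.1 (i), $\langle x,s^0\rangle=\langle x',s^0\rangle=n$. Hence $\langle x(\alpha),y(\alpha)\rangle=n\mu(\alpha)$, and
$$E_0:=\langle x'-x,y'-y\rangle=\langle x'-x,\psi_H(x')-\psi_H(x)\rangle\ge0.$$

Scale primal elements by $Q_{x^{-1/2}}$ and dual elements by its inverse. This preserves their pairing, the neighborhood and the local norms. We then have
$$x=e,\qquad y=\mu e,\qquad x'=\sum\xi_ic_i,\qquad y'=\omega^2\mu\,x'^{-1},\qquad\omega:=\sqrt{1-\delta}.$$
The eigenvalues of $(x'-x)\circ(y'-y)$ are $\mu[(1-\omega)^2-(\xi_i-\omega)^2/\xi_i]$, and their sum is $E_0\ge0$. Since $1-\omega\le\delta$, it follows that
$$E_0\le n\delta^2\mu,\qquad\sum_i\frac{(\xi_i-\omega)^2}{\xi_i}\le n\delta^2,\qquad\|(x'-x)\circ(y'-y)\|_F\le2n\delta^2\mu.$$
As $n\delta^2\le1/100$, every $\xi_i$ lies in $[1/2,2]$. By (J1), any two of the norms $\|\cdot\|_{x(\alpha)}$ therefore differ by a factor of at most 2.

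The element $\bar y(\alpha)=(1-\alpha)y+\alpha y'$ shares a frame with $x(\alpha)$, so
$$Q_{x(\alpha)^{1/2}}\bar y(\alpha)=\mu(\alpha)e-\alpha(1-\alpha)(x'-x)\circ(y'-y).$$
By the mean value theorem, there is $\alpha^*\in(0,1)$ with $\langle x'-x,D\psi_H(x(\alpha^*))(x'-x)\rangle=E_0$. Put $R_\alpha=R_H(x(\alpha^*),x(\alpha))$. Lemma 2.3 gives $\|R_\alpha\|_{x(\alpha)}\le2\bar\theta E_0$ for all $\alpha\in[0,1]$, and
$$y(\alpha)-\bar y(\alpha)=R_\alpha-(1-\alpha)R_0-\alpha R_1.$$
Consequently,
$$\|Q_{x(\alpha)^{1/2}}y(\alpha)-\mu(\alpha)e\|_F\le\tfrac12n\delta^2\mu+6\bar\theta E_0\le7\bar\theta n\delta^2\mu\le\beta\mu(\alpha).\qquad\square$$

## 7 Exact complexity bounds

**Theorem 7.1.** *Let $K$ be a symmetric cone of rank $r\ge2$, and let $\theta\ge0$, $\beta\in(0,1)$ and $0<\epsilon\le1/9$. Take worst cases over all differentiable monotone functions satisfying Assumption 1.2, with $\bar\theta=1+\sqrt m\,\theta$, or over all those satisfying Assumption 1.3, with $\bar\theta=1+\sqrt r\,\theta$. Fix any rule for choosing $p\in\mathcal P(x_H,y_H)$. Then, with constants depending only on $\beta$:*

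(i) *The short-step algorithm takes $\Theta(\sqrt r\,\bar\theta\log\epsilon^{-1})$ iterations.*

(ii) *The semi-long-step and long-step algorithms take $\Theta(r\bar\theta\log\epsilon^{-1})$ iterations.*

(iii) *The shortest Newton sequence reaching $\mu\le\epsilon$ has $\Omega(\sqrt{r\bar\theta}\log\epsilon^{-1})$ steps.*

(iv) *The shortest chain in $\mathcal N_F(\beta)$, and likewise in $\mathcal N_2(\beta)$, has $\Theta(\sqrt{r\bar\theta}\log\epsilon^{-1})$ arcs.*

*All the lower bounds are attained by $\psi^*$, which depends on neither $\beta$ nor $\epsilon$. Those in (i) and (ii) hold for all step sizes in $(0,1]$ that keep the iterates interior.*

*Proof.* By Theorem 5.3 and Proposition 1.1 (iii), each iteration multiplies $\mu$ by at most $1-\alpha_1\eta/(T\bar\theta)$. The ratio $T/\eta$ equals $\sqrt n$ for the short-step algorithm and $2n$ otherwise. This gives the upper bounds in (i) and (ii).

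The matching lower bounds follow from (7) and Theorem 4.2 (ii), with $\eta_0=1/\sqrt n$ and $\eta_0=1/2$. Statement (iii) follows from (7) and Theorem 4.2 (i). Statement (iv) follows from (7), Theorems 6.1 and 6.2, and $\mathcal N_F(\beta)\subseteq\mathcal N_2(\beta)$. □

The table compares Theorem 7.1 with Corollary 7.3 of [14] under Assumption 1.2. The factor $\log\epsilon^{-1}$ is omitted.

| Algorithm | Upper bound in [14] | Exact order |
|---|---|---|
| Short-step, NT, $xy$ or $yx$ | $\sqrt r(1+\sqrt r\,\theta)$ | $\sqrt r(1+\sqrt m\,\theta)$ |
| Semi-long-step, NT, $xy$ or $yx$ | $r(1+\sqrt r\,\theta)$ | $r(1+\sqrt m\,\theta)$ |
| Long-step, NT | $r(1+\sqrt r\,\theta)$ | $r(1+\sqrt m\,\theta)$ |
| Long-step, $xy$ or $yx$ | $r^{1.5}(1+\sqrt r\,\theta)$ | $r(1+\sqrt m\,\theta)$ |

Theorems 2.2 and 3.1 also settle the existence question of [14].

**Corollary 7.2.** *Let $r\ge2$ and $\theta>0$. If $K$ has a half-line factor, there is a non-affine, strongly monotone, Lipschitz continuous function satisfying Assumption 1.2. If it has none, every function satisfying that assumption is affine.*

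The second case includes the positive semidefinite cones of order at least two, the second-order cones of dimension at least three, and their products. Assumption 1.3 admits non-affine functions on all of these cones, by Theorem 3.1 (ii).

## 8 Concluding remarks

As functions of $r$, $\theta$ and $\epsilon$, five of the six bounds in [14] cannot be improved. The sixth, for the long-step $xy$ and $yx$ methods, is too large by exactly the factor $\sqrt r$. On an individual cone, the cost of nonlinearity under Assumption 1.2 is governed by the number of half-line factors.

Our lower bounds concern the model $\psi_H$, its standard starting point, and the stopping rule $\mu\le\epsilon$. They do not bound the complexity of (SCP) for other methods. The chain in Theorem 6.2 is built from exact points of the path, so it is not an algorithm. We leave open whether some adaptive choice of $\gamma$ attains the bound of Theorem 7.1 (iii) with Newton directions.
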